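# Modular Abstraction for Timed Multi-Agent Systems of Bounded Width: Linear-Time Verification under a Deadline, and Its Failure for Universal TCTL in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular abstraction shrinks the components of a multi-agent system (MAS) separately, without building the global model. Kim, Jamroga, Penczek and Petrucci proved one such method sound for TACTL, the universal fragment of timed CTL. We ask when modular abstraction can remove the state explosion altogether.

We study timed MAS that run until a fixed deadline and have bounded width. This means that each agent has boundedly many clocks, and that the agents are grouped hierarchically so that each group has boundedly many interactions with the outside. A fixed formula can then be checked in time linear in the sum of the agents' sizes in three cases: TCTL\* at any fixed sampling rate, metric linear-time properties in continuous time, and ACTL\* without "next" in continuous time.

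For TACTL in continuous time the method fails. The single formula $\mathsf{AF}_{\le3}\mathsf{AG}_{\le1}\,p$ is PSPACE-complete on pipelines of constant-size one-clock agents in which every link carries at most one message. Unconditionally, some such pipelines contain a group of $n$ agents whose conclusive may-abstractions all have at least $2^{n-1}$ reachable regions.

## 1 Introduction

The global model of a MAS is exponential in the number of agents. Modular abstraction attacks this problem at the level of the specification, by simplifying components before they are composed. Jamroga and Kim [12] did so by removing variables, with soundness for ACTL\*. Kim, Jamroga, Penczek and Petrucci [14] carried the method over to continuous time and TACTL.

Soundness does not say whether a small and conclusive abstraction exists. Some restriction on communication is needed for that, since reachability is PSPACE-complete even for untimed tree-shaped networks [16]. The natural favourable case is a system of loosely coupled agents, in which every group talks to the others only a few times before a deadline. One would expect such a group to have a bounded description, however many agents it contains.

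In this paper we determine for which of the standard logics this expectation is right. The table gives the cost of checking a fixed formula, for a fixed width and deadline. "Linear" refers to the sum of the sizes of the agents, each with its own variables unfolded. No logic in the table has a "next" operator.

| Logic | Sampled time | Continuous time |
|---|---|---|
| TCTL\* without nested path quantifiers | linear | linear |
| ACTL\* | linear | linear |
| CTL | linear | coNP-hard for $\mathsf{AG}(r\to\mathsf{EF}q)$ |
| TACTL, TCTL, TCTL\* | linear | PSPACE-complete for $\mathsf{AF}_{\le3}\mathsf{AG}_{\le1}\,p$ |

For universal properties, hardness thus needs three things together: continuous time, nested path quantifiers, and time bounds in the formula. Without any one of them, verification takes linear time (Theorem 1). With all three, which is the setting of [14], one message per link is as hard as unrestricted communication (Theorem 2).

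The hard formula makes agents run in lockstep along a path on which they never communicate. It only requires that they *could* pass a message at every instant. The same construction gives an exponential lower bound for may-abstractions, even if they merge locations and remove clocks (Theorem 3). For agents without loops the problem is still coNP-hard (Theorem 4).

**Related Work.** Our algorithms follow the composition method of Feferman and Vaught [10] and Courcelle [8]. The closest tractability results are untimed. Kanellakis and Smolka [13] analyse tree networks of restricted processes. Brafman and Domshlak [5] solve multi-agent planning, a reachability problem, for bounded treewidth and boundedly many interactions per agent. Akshay, Gastin and Krishna [2] use the treewidth of timed behaviours to decide emptiness. Theorem 1 covers metric and nested branching-time properties. Its proof adapts the approximants of stuttering equivalence [6] and tree-like counterexamples [7]. The deadline semantics follows time-bounded verification [17].

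For unrestricted networks, TCTL model checking is PSPACE-complete [1, 3], and the state explosion resists the usual parameterizations [9]. Compositional model checking by quotienting [15] applies to arbitrary timed networks, but its intermediate formulas can grow. Rabinovich [18] showed that composition theorems for products fail once a logic can express $\mathsf{EG}\,p$, and the idea of coordinating components through a path formula goes back to that work. We show that bounded width and a deadline remove this obstruction in sampled time, and that continuous time restores it.

## 2 Reasoning about Timed MAS of Bounded Width

### 2.1 Networks of Agents with Clocks

A *clock constraint* is a conjunction of atoms $x\sim c$ and $x-y\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

**Definition 1 (Agent).** An *agent* has finite sets of locations, private clocks, events and edges. Each location has a clock constraint as its invariant. One location is initial, and its invariant holds when all clocks are zero. An edge has a source, a target, a clock constraint as its guard, a set of clocks to reset, and a label, which is an event of the agent or $\tau$.

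**Definition 2 (Network).** A *network* $MG$ consists of agents $G_1,\dots,G_n$, a subset $\mathit{Obs}$ of their events called *observable*, and an initial valuation $P_0\subseteq AP$. Each observable event comes with an update function $2^{AP}\to2^{AP}$. The size $|MG|$ is the sum of the sizes of the agents.

An event is executed jointly by all agents that have it, and a $\tau$-edge is executed alone. The TMAS graphs of [14] with private clocks fit this format:

- Local variables are unfolded into locations.
- A handshake becomes an event that names the sender, the receiver and the transmitted value.
- A shared variable becomes a clock-free agent that takes part in every access to it.
- The observable events are those that change a proposition.

### 2.2 Models and Width

Fix a deadline $T\in\mathbb N$. A *cluster* $C$ is a nonempty set of agents, considered in isolation from the others. A *state* of $C$ consists of a time $t\in[0,T]$ and of a location and a clock valuation for each of its agents, satisfying the invariants. Delays and actions are defined as usual. We consider only states reachable from the initial state, in which the time and all clocks are zero.

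A *run* is a finite sequence of delays and actions. It is *complete* if it ends at time $T$. Its *positions* are the occurrences of states along it, including those inside delays, in their natural order. In particular, every action has a position just before it and one just after it.

This is the *continuous* semantics. In the semantics *sampled at rate* $g\in\mathbb N_{>0}$, every delay is a *tick* of length $1/g$, and only its endpoints are positions.

The *interface* $\Sigma_C$ consists of the events of $C$ that are observable or shared with an agent outside $C$. All other actions of $C$ are *hidden*. The *word* of a run is its sequence of interface events with their times. The interface of the whole network is $\mathit{Obs}$.

**Definition 3 (Width).** A *decomposition* is a binary tree whose leaves are the agents. Each node stands for the cluster below it and is labelled with its interface. The decomposition has *width* at most $k$ if every agent has at most $k$ clocks and, for every node $C$:

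- $|\Sigma_C|\le k$;
- every run of $C$ contains at most $k$ occurrences of interface events.

Tree-like networks of rarely interacting agents have bounded width. Suppose that each agent has at most $d$ clocks and $d$ events, and performs at most $d$ non-$\tau$ actions in any run. Suppose also that $|\mathit{Obs}|\le d$, and that the graph joining agents with a common event has treewidth $w$.

Compute a nice tree decomposition in linear time [4], and take as clusters the sets of agents forgotten below its nodes. All outside neighbours of such a cluster lie in one bag. The cluster therefore has at most $d(w+2)$ interface events, each occurring at most $d$ times. The width is at most $d^2(w+2)$.

A *warp* is an increasing bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. It acts on a state by moving the current time and the time of the last reset of every clock. For every integer $c$,
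$$t-t'\sim c\iff h(t)-h(t')\sim c .$$
Hence warps fix the initial state and map continuous-time runs to runs. Two states lie in the same *region* if some warp maps one to the other. These are the regions of [3], with a global clock and maximal constant $T$.

### 2.3 Temporal Logics

State formulas $\varphi$ and path formulas $\psi$ of TCTL\* are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf E\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\psi\,\mathsf U_I\,\psi ,$$
where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$.

State formulas are evaluated at pairs $(s,P)$ of a state and a valuation. Along a run, $P$ is updated by the observable events. The formula $\mathsf E\psi$ holds if $\psi$ holds at the first position of some complete run from $s$. The formula $\psi_1\mathsf U_I\psi_2$ holds at position $\pi$ if there is $\pi'\ge\pi$ such that the time from $\pi$ to $\pi'$ lies in $I$, $\psi_2$ holds at $\pi'$, and $\psi_1$ holds throughout $[\pi,\pi')$.

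We derive $\mathsf A$, $\mathsf F_I$ and $\mathsf G_I$ as usual, and put $\psi_1\mathsf R_I\psi_2=\neg(\neg\psi_1\mathsf U_I\neg\psi_2)$. A formula is *existential* if it is built from constants and literals by $\wedge,\vee,\mathsf U_I,\mathsf R_I,\mathsf E$. It is *untimed* if all its intervals are $[0,\infty)$. ACTL\* consists of the negations of untimed existential formulas. TCTL, CTL and TACTL are the usual fragments, in which every temporal operator directly follows a path quantifier.

Repeating a position finitely often, with the same time and the same true state subformulas, does not affect any path formula. This follows by induction, taking the earliest available copy as the witness of an until. We call this fact *stuttering*.

The semantics of [14] uses infinite progressive paths instead of a deadline. The two semantics agree if every reachable state starts a progressive path and the upper ends of the formula's intervals sum to less than $T$.

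## 3 Summaries of Clusters

We now assign to every cluster a summary of bounded size that can be computed compositionally. In this section, "bounded" means bounded by a computable function of $k$, $T$ and the parameters $g,d$ or $m$. All clusters are nodes of a decomposition of width $k$.

### 3.1 Types for Sampled Time

We treat the tick as an additional interface event, shared by all clusters.

**Definition 4 (Type).** The type $\mathrm{tp}_0(s)$ is the time of $s$. To obtain the *$d$-trace* of a run $s_0\xrightarrow{a_1}s_1\xrightarrow{a_2}\cdots$, write down
$$\mathrm{tp}_d(s_0)\,a_1\,\mathrm{tp}_d(s_1)\,a_2\cdots,$$
rename hidden actions to $\tau$, and contract every factor $\theta\,\tau\,\theta$ to $\theta$. The type $\mathrm{tp}_{d+1}(s)$ is the set of $d$-traces of all runs from $s$.

The empty run shows that $\mathrm{tp}_{d+1}(s)$ determines $\mathrm{tp}_d(s)$.

**Lemma 1.**

1. Over a given interface, the number of $d$-types is bounded.
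2. If $C=C_1\uplus C_2$, then $\mathrm{tp}_d(s_1,s_2)$ is computable from $\mathrm{tp}_d(s_1)$, $\mathrm{tp}_d(s_2)$ and the three interfaces.
3. For a single agent $G$, the $d$-types of all states are computable in time $O(|G|)$.

*Proof.* (1) By induction we also bound the number $\kappa_d$ of changes of $d$-type along any sequence of hidden actions. There are $gT+1$ types for $d=0$, and $\kappa_0=0$.

A run has at most $k+gT$ steps that are not hidden. Its $d$-trace therefore contains at most $(k+gT+1)(\kappa_d+1)$ types. So the number of $d$-traces has a bound $N_d$, and there are at most $2^{N_d}$ types of level $d+1$.

If a hidden action leads from $s$ to $s'$ and preserves the $d$-type, then $\mathrm{tp}_{d+1}(s')\subseteq\mathrm{tp}_{d+1}(s)$. Between two changes of $d$-type, the $(d+1)$-type can thus only shrink. This gives $\kappa_{d+1}\le\kappa_d+(\kappa_d+1)N_d$.

(2) The case $d=0$ is trivial. Let $\otimes$ be the operation obtained for level $d$. Take a trace from $\mathrm{tp}_{d+1}(s_1)$ and one from $\mathrm{tp}_{d+1}(s_2)$, and interleave them, synchronizing on ticks and on $\Sigma_{C_1}\cap\Sigma_{C_2}$. Replace each pair of types by its $\otimes$-product, rename the events hidden in $C$ to $\tau$, and contract. We claim that the results are exactly the members of $\mathrm{tp}_{d+1}(s_1,s_2)$.

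Call a step *inert* if it is hidden in one of the $C_j$ and preserves the $d$-type there. By induction it also preserves the $d$-type in $C$. Deleting the inert steps of a run of $C$ thus leaves an interleaving as above, with the same result. Conversely, given an interleaving, choose runs of $C_1$ and $C_2$ with the two traces. Execute their non-inert steps in the prescribed order, inserting each inert step before the next non-inert step of its own cluster.

(3) The agent has at most $k$ clocks, each with at most $gT+1$ values. Its sampled model therefore has size $O(|G|)$. Once the $d$-types are known, the states having a given $d$-trace are found by boundedly many backward searches. ∎

### 3.2 Scenarios for Continuous Time

In continuous time, what a cluster is able to do can change unboundedly often during a single delay. We therefore record only finitely branching patterns of behaviour.

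**Definition 5 (Scenario).** An *$m$-scenario* over $\Sigma_C$ is a rooted tree with at most $m$ nodes. Each node $v$ has a time $t_v\in[0,T]$. Each edge is either *loose* and labelled with a timed word over $\Sigma_C$ of length at most $k$, or *tight* and labelled with an event of $\mathit{Obs}$.

A state $s$ of $C$ *realizes* the scenario if each node $v$ can be given a state $s_v$ with time $t_v$, with $s$ at the root, so that for every edge $(v,v')$:

- if it is loose, some run from $s_v$ to $s_{v'}$ has the word on the edge;
- if it is tight with label $e\in\Sigma_C$, a single $e$-action leads from $s_v$ to $s_{v'}$;
- if it is tight with label $e\notin\Sigma_C$, then $s_v=s_{v'}$.

The *shape* of a scenario is its orbit under warps. It is determined by the labelled tree, the integer parts of all times, and the order of their fractional parts together with $0$. There are boundedly many shapes, and each has a representative with rational times. The scenarios realized by the initial state of $C$ form a union of shapes. We write $\mathrm{Sc}_m(C)$ for this set of shapes.

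**Lemma 2.** If $C=C_1\uplus C_2$, then $\mathrm{Sc}_m(C)$ is computable from $\mathrm{Sc}_m(C_1)$, $\mathrm{Sc}_m(C_2)$ and the interfaces. For a single agent $G$, it is computable in time $O(|G|)$.

*Proof.* Consider scenarios $S'$ whose words are over $\Sigma_{C_1}\cup\Sigma_{C_2}$ and have length at most $2k$. To project $S'$ to an interface, erase all other letters from its words. We claim that $C$ realizes $S$ iff $S$ is the projection to $\Sigma_C$ of some $S'$ whose projections to $\Sigma_{C_1}$ and $\Sigma_{C_2}$ are realized by $C_1$ and $C_2$.

From left to right, project the realizing states and runs. From right to left, pair the states at each node. Tight edges are then realized by definition. A loose edge with word $w$ comes with two runs over the same time interval, whose words are the projections of $w$. Split their delays and merge them in order of time, following $w$ at equal times. Every event common to $C_1$ and $C_2$ lies in both interfaces, so the result is a run of $C$.

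The condition is invariant under warps. It suffices to test it on one representative of each shape of $S'$.

For a single agent, take a rational representative of a shape and scale time so that all its times are integers. The region graph of the scaled agent, with a global clock, has size $O(|G|)$. For each node of the scenario, from the leaves upwards, compute the regions that realize its subtree. Each edge requires boundedly many backward searches. ∎

## 4 Modular Abstraction by Summaries

### 4.1 Definition

Let $\mathcal F$ be the least set of state formulas that

- contains $\mathsf E\psi$ for every $\psi$ without path quantifiers,
- contains all untimed existential state formulas, and
- is closed under $\wedge$, $\vee$ and $\mathsf{EF}_I$.

The negations of formulas in $\mathcal F$ include all metric linear-time properties $\mathsf A\psi$ and all of ACTL\*. They are closed under $\wedge$, $\vee$ and $\mathsf{AG}_I$.

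In sampled time, the *summary* of a cluster is the $d$-type of its initial state, where $d$ is the nesting depth of path quantifiers in the formula. In continuous time it is $\mathrm{Sc}_m$, with $m$ supplied by Lemma 4 below. The procedure is as follows.

1. Compute the summary of every agent.
2. Combine the summaries upwards along the decomposition.
3. Read the verdict from the summary of the root.

### 4.2 Correctness

**Theorem 1.** Fix $k$, $T$ and a formula $\varphi$. Given a network $MG$ with a decomposition of width $k$, one can decide $MG\models\varphi$ under deadline $T$ in time $O(|MG|)$ in each of these cases:

1. time is sampled at a fixed rate, and $\varphi$ is any TCTL\* formula;
2. time is continuous, and $\varphi$ is a Boolean combination of formulas in $\mathcal F$.

The constant factor is computable from the fixed parameters.

Case 2 needs two lemmas. The observable actions cut the positions of a complete run into at most $k+1$ *segments*. Each segment has a first and a last position, which we call *corners*.

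**Lemma 3.** Let $\psi$ be an untimed existential state or path formula.

1. If $\psi$ holds at a position, it holds at all earlier positions of the same segment.
2. At a corner, $\psi$ holds in the run iff it holds in the finite sequence of corners, where state subformulas keep their truth values.

*Proof.* (1) We use induction on $\psi$, for all runs at once. Let $\psi$ hold at $\pi$, and let $\pi_0<\pi$ lie in the same segment. Literals, $\wedge$ and $\vee$ are immediate.

- If $\psi=\psi_1\mathsf U\psi_2$, then $\psi_2$ or $\psi_1$ holds at $\pi$, and hence on $[\pi_0,\pi]$. In both cases $\psi$ holds at $\pi_0$.
- If $\psi=\psi_1\mathsf R\psi_2$, then $\psi_2$ holds at $\pi$ and hence on $[\pi_0,\pi]$. So $\psi$ holds at $\pi_0$.
- If $\psi=\mathsf E\psi'$, prefix the witnessing run with the part from $\pi_0$ to $\pi$, and apply the hypothesis to $\psi'$ on the new run.

(2) Only $\mathsf U$ and $\mathsf R$ need an argument. Let $\pi$ be a corner.

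If $\psi_1\mathsf U\psi_2$ holds at $\pi$ in the run, move its witness back to the nearest corner, using (1). Conversely, suppose it holds in the sequence of corners, and take the earliest witness $\pi'$. By (1), either $\pi'=\pi$ or $\pi'$ begins a segment. For every position in $[\pi,\pi')$, the last position of its segment is then a corner before $\pi'$. So $\psi_1$ holds throughout $[\pi,\pi')$ by (1).

The formula $\psi_1\mathsf R\psi_2$ says that for each $\pi'\ge\pi$, either $\psi_2$ holds at $\pi'$ or $\psi_1$ holds somewhere in $[\pi,\pi')$. If this is true in the run, it is true on corners, because an occurrence of $\psi_1$ can be moved back to a corner. Conversely, given $\pi'$, let $\pi''\ge\pi'$ be the nearest corner. If $\psi_2$ holds at $\pi''$, it holds at $\pi'$ by (1). Otherwise $\psi_1$ holds at a corner in $[\pi,\pi'')$, and that corner precedes $\pi'$. ∎

**Lemma 4.** Let $\varphi\in\mathcal F$ and $P\subseteq AP$. From $\varphi$, $P$, $k$, $T$ and the update functions, one can compute a number $m$ and a set $\mathcal S$ of shapes of $m$-scenarios with the following property. In every network of width $k$ with these updates, $(s,P)\models\varphi$ iff $s$ realizes a scenario whose shape is in $\mathcal S$.

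*Proof.* We use induction on $\varphi$. For a constant or a literal, take all one-node scenarios or none. For a disjunction, take the union. For a conjunction, join two scenarios with equal root times at their roots.

Consider $\mathsf E\psi$ with no path quantifier in $\psi$. By stuttering, the truth of $\psi$ on a complete run depends only on $P$, the start time and the word. It is invariant under warps, and can be evaluated on a rational representative. Take the scenarios that consist of one loose edge, end at time $T$, and satisfy $\psi$.

For $\mathsf{EF}_I\varphi'$, take a loose edge from the root to a node $v$, with duration in $I$. At $v$, attach a loose edge ending at time $T$, and a scenario for $\varphi'$ and the updated valuation.

Finally, let $\mathsf E\psi$ be untimed and existential. Take a spine that alternates loose edges with the empty word and at most $k$ tight edges. It begins and ends with a loose edge, and ends at time $T$. Its realizations are exactly the sequences of corners of complete runs, where a one-position segment is listed twice.

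Assign to each node of the spine a set of maximal state subformulas of $\psi$, so that the resulting finite sequence satisfies $\psi$. At each node, attach a scenario for every assigned formula and the valuation at that node. The state subformulas occur positively in $\psi$. By Lemma 3(2) and stuttering, $\mathsf E\psi$ holds iff one of these scenarios is realized.

Each construction yields a warp-invariant set of scenarios of bounded size. Membership is decidable on rational representatives, so the set of shapes is computable. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, the first step of the procedure takes time $O(|MG|)$, and the second takes constant time per node.

In case 2, Lemma 4 reads the truth of each constituent of $\varphi$ from $\mathrm{Sc}_m(MG)$.

In case 1, we show by induction that the truth at $(s,P)$ of a state formula of depth at most $d$ is computable from $\mathrm{tp}_d(s)$ and $P$. This is clear for $d=0$. Let $\mathsf E\psi$ have depth $d+1$. The $d$-trace of a run tells whether it is complete. Together with $P$, it also gives the times and the true state subformulas of $\psi$ along the run, up to repetitions. By stuttering, it determines whether $\psi$ holds. It remains to inspect the members of $\mathrm{tp}_{d+1}(s)$. ∎

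## 5 Limits of Modular Abstraction

From now on time is continuous, $T=5$, and
$$\Phi=\mathsf{AF}_{\le3}\,\mathsf{AG}_{\le1}\,p,\qquad\text{so that}\qquad\neg\Phi\equiv\mathsf{EG}_{\le3}\,\mathsf{EF}_{\le1}\,\neg p .$$

### 5.1 Benchmark: Probe Pipelines

A *probe pipeline* is a line of agents $G_1,\dots,G_n,O$ in which only neighbours share events. Each $G_i$ starts among its *working* locations and has no invariants.

The agent $G_1$ may send a *probe* message to its right neighbour, after which it enters a sink. Each later $G_i$ may receive a probe message in a working location. It then resets its clock $x$ and stops working. Its only remaining edge has the guard $x=0$, sends a probe message to the right, and leads to a sink. So a run contains at most one probe, which reaches $O$ instantly or never.

The *observer* $O$ has one clock:
$$\mathit{wait}\xrightarrow{\ \text{accepted message},\ x:=0\ }\mathit{armed}\xrightarrow{\ x=1\ }\mathit{alarm}\longrightarrow\mathit{done}.$$
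The location *alarm* has the invariant $x\le1$, and $p$ is false exactly there. Entering and leaving it are the observable events. Each construction below specifies the accepted messages. It may also add a $\tau$-edge from *wait* to *armed* that has the guard $x\le1$ and resets $x$. Every run can be extended to a complete one.

A position is *quiet* if no probe message has been sent and $O$ is in *wait*. A quiet position is *live* if $O$ can become armed from it without any delay.

**Lemma 5.**

1. If some complete run is quiet and live at all positions with time at most $3$, then $\Phi$ fails.
2. If $\Phi$ fails, then some complete run is quiet and live at all positions with time less than $2$.

*Proof.* The alarm occurs exactly one time unit after arming. So a quiet position with time at most $3$ satisfies $\mathsf{EF}_{\le1}\neg p$ iff it is live. This proves (1).

For (2), take a run that witnesses $\neg\Phi$, and suppose that it stops being quiet before time $2$. From then on, $O$ is already armed or the only probe has been launched. In no continuation can $O$ become armed at time $2$ or later, so no alarm is possible at time $3$ or later. This contradicts $\mathsf{EF}_{\le1}\neg p$ at time $3$. ∎

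We use probe pipelines to simulate components that communicate in every round. A *cell* has a finite set of data, an initial datum, a successor relation $\to$, and two functions $\mathit{in}$ and $\mathit{out}$ from data to port values. An *array* is a sequence of $n$ cells.

A row of data $(d_1,\dots,d_n)$ is *consistent* if $\mathit{out}(d_i)=\mathit{in}(d_{i+1})$ for all $i<n$. A *computation* is a finite sequence of consistent rows that starts with the initial row and in which every cell moves along $\to$. It is *accepting* if $\mathit{out}(d_n)=\mathrm{acc}$ in its last row.

The pipeline of an array has one agent per cell. Its working locations are the pairs $(d,j)$ of a datum and a *phase* $j\in\mathbb Z_4$. It starts with the initial datum and phase $0$. Its *steps* are the $\tau$-edges
$$(d,j)\to(d,j+1)\quad(j\text{ even}),\qquad(d,j)\to(d',j+1)\quad(j\text{ odd},\ d\to d').$$
Each step has the guard $x>0$ and resets $x$. An agent therefore makes at most one step at any instant.

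In location $(d,j)$, the agent can receive only the message $(j,\mathit{in}(d))$, and it then sends $(j,\mathit{out}(d))$. The first agent only sends. The observer accepts messages $(j,\mathrm{acc})$ at any time, and all other messages while $x<1$.

**Lemma 6.** The pipeline of an array violates $\Phi$ iff the array has an accepting computation.

*Proof.* Suppose there is an accepting computation with rows $0,\dots,b$. Choose $2b$ instants in $(0,1)$. At each of them, let all agents make one step, following the computation. Then wait until time $5$.

From any position of this run, the agents can finish the steps of the current instant without delay. They then have a common phase and hold a consistent row, so a probe passes. From time $1$ on, it delivers $\mathrm{acc}$. Hence all positions are quiet and live, and Lemma 5(1) applies.

Conversely, take the run from Lemma 5(2), and consider its positions up to the first position $\pi^*$ with time $1$. At such a position, let $c_i$ be the number of steps made by $G_i$, and let $\ell=\min_i c_i$. A successful probe from this position meets $G_i$ after $c_i+\varepsilon_i$ steps, where $\varepsilon_i\in\{0,1\}$. These numbers are congruent modulo $4$.

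We claim that they are equal, and hence that the $c_i$ differ by at most $1$. This holds initially. If it holds before a step, then after the step the $c_i$ differ by at most $2$. The numbers $c_i+\varepsilon_i$ then differ by at most $3$, so congruence forces equality. Their common value is $\ell$ or $\ell+1$.

Let $R_b$ be the row whose $i$-th entry is the datum of $G_i$ after $2b$ steps of the run. At a position with $\ell=2b$, the probe meets every agent after $2b$ or $2b+1$ steps. It therefore reads $R_b$, which must be consistent.

Let $b^*=\lfloor\ell/2\rfloor$ at $\pi^*$. Since $\ell$ grows by at most one at a time, $R_0,\dots,R_{b^*}$ is a computation. The probe from $\pi^*$ reads a consistent row with output $\mathrm{acc}$, after $2b^*$, $2b^*+1$ or $2b^*+2$ steps. This row is $R_{b^*}$ or a successor of it. In both cases we obtain an accepting computation. ∎

### 5.2 Lower Bounds

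A *template* is an agent up to renaming of its events and clocks. In each construction below, there are finitely many templates and every link carries at most two messages. The decomposition into prefixes of the pipeline thus has constant width.

**Theorem 2.** There is a finite set of one-clock templates for which checking $\Phi$ on probe pipelines is PSPACE-complete. In these pipelines, every link carries at most one message in any run.

*Proof.* Regions of the network have descriptions of polynomial size, and both quantifiers of $\Phi$ are reachability questions on a region graph [3]. This gives membership.

For hardness, fix a deterministic linear bounded automaton with a PSPACE-complete language [11]. We may assume that it accepts only with its head on the last square. Encode the head and the control state in the contents of the squares.

The datum of cell $i$ is a triple $(a_{i-1},a_i,a_{i+1})$ of contents, with $\mathit{in}=(a_{i-1},a_i)$ and $\mathit{out}=(a_i,a_{i+1})$. A successor has the middle entry prescribed by the machine and arbitrary outer entries. At the two ends of the array, the missing neighbour is a fixed marker. The last cell outputs $\mathrm{acc}$ iff its square holds the accepting state. The initial data describe the input.

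Computations of the array are exactly the initial parts of the machine's computation. Only finitely many different cells occur, so Lemma 6 completes the proof. ∎

Theorem 2 also holds under the semantics of [14]. Give the observer an idle $\tau$-loop in every location, so that every state starts a progressive path. The intervals of $\Phi$ sum to $4<T$, so the two semantics agree.

**Corollary 1.** Consider families of pipelines $G\,(G')^n\,G''\,O$, $n\in\mathbb N$, given by four templates. Assume that only $O$ has observable events and that the prefix decompositions have a given width $k$. Whether all members satisfy a formula under a given deadline is decidable in both cases of Theorem 1. For $\Phi$ in continuous time, it is undecidable.

*Proof.* Up to renaming of events, the summary of $G(G')^{n+1}$ is a computable function of the summary of $G(G')^n$. There are finitely many summaries, so it suffices to check the members until a summary repeats.

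For $\Phi$, use the cells of Theorem 2 for an arbitrary Turing machine started on a blank tape. Let it move to the last square and accept when it halts, and never accept if it runs out of space. Some member violates $\Phi$ iff the machine halts. ∎

The next bound needs no assumption from complexity theory.

**Definition 6 (May-abstraction).** An agent $H$ with events $\Sigma_C$ is a *may-abstraction* of a cluster $C$ if some relation between their states contains the initial pair and has the following property. From related states, $H$ can match

- a delay of $C$ by the same delay,
- a hidden action by zero or more $\tau$-actions, and
- an interface event by zero or more $\tau$-actions followed by that event,

reaching related states in each case.

This relaxes the timed simulation of [14], since $H$ need not keep the clocks or locations of $C$. It covers the product of the agents obtained from $C$ by variable abstraction.

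**Theorem 3.** There is a finite set of one-clock templates with the following property. For every $n\ge2$, some probe pipeline of $2n+1$ such agents satisfies $\Phi$. If its first $n$ agents are replaced by a may-abstraction $H$ and $\Phi$ still holds, then $H$ has at least $2^{n-1}$ reachable regions.

*Proof.* We use two shift registers. A datum is a triple of bits $(w,a,s)$: a wire, an arriving bit and a stored bit. Put $\mathit{in}=(w,a)$ and $\mathit{out}=(w,s)$, and let $(w,a,s)\to(w',a',a)$ for all $w',a'$. All bits are initially $0$. Three of the $2n$ cells are modified:

- Cell $1$ has only the data with $a=w$.
- Cell $n+1$ has $\mathit{in}=(a,w)$.
- Cell $2n$ has an extra flag, and outputs $\mathrm{acc}$ iff $w\ne s$ in the current or an earlier row.

Let $z_b$ be the wire bit of cell $1$ in row $b$, with $z_b=0$ for $b\le0$. In row $b$, cell $n$ outputs $(z_b,z_{b-n})$. The second half of the array delays the first component by $n$ rows and compares it with the second component. They always agree, so $\Phi$ holds by Lemma 6.

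Let $C$ be the cluster of the first $n$ agents. Fix $2n$ instants in $(0,\frac12)$ and $2n$ instants in $(\frac12,1)$. For $u\in\{0,1\}^{n-1}$, let $\rho_u$ be the complete run of $C$ in which all agents step at these instants and no message is sent. The run follows the rows $0,\dots,2n$ with $z_1\cdots z_{n-1}=u$ and all other $z_b$ equal to $0$.

Let $\mu_u(t)$ be the phase and output of cell $n$ at the last position of $\rho_u$ with time $t$. From that position, $C$ can send $\mu_u(t)$ without delay and then wait until time $5$. The function $\mu_u$ is constant from time $1$ on. Near time $\frac12$ it does not depend on $u$, because the output in row $n$ is $(0,0)$.

The abstraction $H$ matches $\rho_u$ by a run $\sigma_u$. Delays are deterministic, so the two runs are also related inside delays. Hence:

$(*)$ From every position of $\sigma_u$ with time $t$, $H$ can send $\mu_u(t)$ without delay and then wait until time $5$.

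Suppose that, for some $u\ne v$, the states of $\sigma_u$ and $\sigma_v$ at time $\frac12$ lie in one region. Let $h$ be a warp that maps the latter to the former. It fixes $\frac12$, and all reset times of these states lie in $[0,\frac12]$. We may therefore take $h$ to be the identity on $[\frac12,1]$.

Follow $\sigma_u$ until time $\frac12$, and then the image under $h$ of the rest of $\sigma_v$. This is a run of $H$. It satisfies $(*)$ with $\mu_u$ up to time $\frac12$ and with $\mu_v$ afterwards.

Let the other $n$ cell agents step at the fixed instants, following their rows for this input. In row $n+i$, for $1\le i<n$, they compare $u_i$ with $v_i$. So they output $\mathrm{acc}$ from time $1$ on. From every position with time at most $3$, a probe can now arm the observer at once, and the run can be completed through the alarm. Thus $\Phi$ fails, a contradiction.

The $2^{n-1}$ runs $\sigma_u$ therefore pass through different regions at time $\frac12$. ∎

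The agents above can make unboundedly many steps in one time unit. Hardness persists when each makes only a constant number of steps in total. The next theorem also shows that case 2 of Theorem 1 does not extend from ACTL\* to untimed CTL, unless P = NP.

**Theorem 4.** For each of the formulas $\Phi$ and $\mathsf{AG}(r\to\mathsf{EF}q)$, there is a finite set of loop-free templates with at most two clocks for which model checking on pipelines is coNP-hard. Every link carries at most two messages.

*Proof.* We reduce from bin packing, which is NP-complete with numbers in unary [11]. Let there be $b$ bins of capacity $c$, and items of positive sizes.

The agent $G_1$ only launches the probe. It is followed by *blocks* of agents. The *ruler* block has $b(c+1)$ agents, of which every $(c+1)$-st is a *wall* and the others are *slots*. Each item of size $s$ contributes a block of $s$ *item agents*.

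Every agent in a block has clocks $x,y$ and the working edges
$$\mathit{before}\xrightarrow{\ x:=0\ }\mathit{during}\xrightarrow{\ x>0\,\wedge\,y\le1,\ \ y:=0\ }\mathit{after}.$$
Within a block, the second edge of each agent is synchronized with the first edge of the next. The remaining working edges are $\tau$-edges. The first edge of the ruler also requires $x=0$, and its last edge requires $y=1$.

If all these agents reach *after*, each of them owns the interval between its two working actions. This interval has positive length and lies in $[0,1]$. Consecutive intervals of a block abut, and the ruler covers $[0,1]$. Call such a family of intervals a *layout*. Every layout is produced by some run.

A point is a *conflict* if it is

- interior to two item intervals, or
- interior to an item interval and to a wall, or
- an endpoint of an item interval and interior to a ruler interval.

All conflicts lie in $(0,1)$. In a layout without conflicts, each item interval is a union of slots, and no slot is used twice. A block of size $s$ then covers at least $s$ consecutive slots, all in one bin. Conversely, a packing gives a layout without conflicts. So such a layout exists iff the instance is positive.

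At time $t$, an agent in *after* can locate $t-1$ relative to its interval. The point is interior iff $x>1\wedge y<1$, and it is an endpoint iff $x=1$ or $y=1$. Let the probe count these answers, up to two, for each kind of agent. Let it also record whether some agent was not in *after*. This needs finitely many messages. Call the probe *clean* if all agents were in *after* and $t-1$ is not a conflict.

For $\Phi$, the observer accepts the clean probes and has the optional $\tau$-edge with guard $x\le1$. A run that produces a layout without conflicts and then waits is quiet and live throughout. It violates $\Phi$ by Lemma 5(1).

Conversely, if $\Phi$ fails, Lemma 5(2) gives a run that admits a clean probe at every time in $(1,2)$. No agent can enter *after* later than time $1$. The run has therefore produced a layout without conflicts.

For $\mathsf{AG}(r\to\mathsf{EF}q)$, give $G_1$ a new initial location with the invariant $x\le1$, which it must leave before launching the probe. Let $r$ hold exactly there. Replace the observer by an agent that makes $q$ true on receiving a probe that is not clean.

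In a state satisfying $r$, the time is at most $1$ and the probe is unused. So $\mathsf{EF}q$ holds there iff some agent of a block is not in *after* or the layout has a conflict. Every layout can be produced while $r$ still holds. Hence the formula fails iff the instance is positive. ∎

## 6 Conclusions

For timed MAS of bounded width under a fixed deadline, modular abstraction eliminates the state explosion for all of TCTL\* in sampled time. In continuous time it does so for metric linear-time properties and for ACTL\* without "next". It cannot do so for TACTL. There, one formula with two path quantifiers is PSPACE-complete and can force exponentially large may-abstractions, although each link carries a single message.

The positive results have two limitations. First, the constants are large, and our bound in sampled time is a tower of exponentials in the depth of the formula. Second, Theorem 1 does not cover a single authority that serves every voter, as in the benchmark of [14], because the width of that system grows with the electorate.

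Our classification concerns logics and not individual formulas. We leave open whether every fixed TACTL formula is either checkable in linear time or PSPACE-complete on networks of bounded width. The exact complexity of fixed CTL formulas on these networks is also open.
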